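# Exceptional Sets for Sums of Partial First Order Convex Approximations of Lipschitz Functions

Claude

*Autonomous unpublished manuscript*

Für Lipschitzfunktionen auf dem Produkt zweier separabler Banachräume charakterisieren wir die Mengen, auf denen die Summe partieller konvexer Approximationen erster Ordnung, die jeweils in der eigenen Variablen oberhalbstetig sind, keine Approximation zu sein braucht. Grundlage ist eine genaue Beschreibung der Mengen, auf denen eine getrennt differenzierbare bzw. getrennt glatte Lipschitzfunktion nicht Gâteaux-differenzierbar ist. Schon in der Ebene sind diese beiden Mengenklassen weder durch Projektionen bestimmt noch gegenüber $G_\delta$-Teilmengen abgeschlossen.

Для липшицевых функций на произведении двух сепарабельных банаховых пространств охарактеризованы множества, на которых сумма частных выпуклых аппроксимаций первого порядка, каждая из которых полунепрерывна сверху по своей переменной, может не быть аппроксимацией. В основе лежит точное описание множеств недифференцируемости по Гато раздельно дифференцируемых и раздельно гладких липшицевых функций. Уже на плоскости эти два класса множеств не определяются проекциями и не замкнуты относительно перехода к $G_\delta$-подмножествам.

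For Lipschitz functions on the product of two separable Banach spaces, we characterize the sets on which the sum of partial first order convex approximations, each upper semicontinuous in its own variable, can fail to be an approximation. This rests on an exact description of the sets of Gâteaux non-differentiability of separately differentiable, and of separately smooth, Lipschitz functions. Already in the plane, these two classes of sets are neither determined by projections nor closed under taking $G_\delta$ subsets.

## 1. Introduction

Following IOFFE [4] and STUDNIARSKI [8], we call a continuous sublinear function a *first order convex approximation* (briefly, an approximation) for $g$ at $z$ if it majorizes

$$g'_+(z;w)=\limsup_{\lambda\downarrow0}\lambda^{-1}\big(g(z+\lambda w)-g(z)\big).$$

Theorem 2 of [8] allows partial approximations to be added. Suppose that $\varphi$ approximates $f(\cdot,y)$ at $x$, that the functions $f(u,\cdot)$ are continuous on segments and have approximations $\psi_{u,v}$ at all points $v$, and that $\psi_{u,v}(k)$ is upper semicontinuous *jointly* in $(u,v)$. Then $(h,k)\mapsto\varphi(h)+\psi_{x,y}(k)$ approximates $f$ at $(x,y)$. The mean value theorem behind this result needs semicontinuity only in the variable which moves. We determine how much of the addition rule survives for Lipschitz functions when each partial approximation has only this property.

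For linear approximations the question is a classical one: where can a function with partial derivatives fail to be differentiable? STEPANOFF [7] showed that, for a continuous function on $\mathbf R^2$ with partial derivatives everywhere, this can happen on a set of positive measure. For a Lipschitz function on $\mathbf R^n$, the set where the partial derivatives exist and the derivative does not is $\sigma$-porous (BESSIS and CLARKE [3]). PREISS and ZAJÍČEK [6] proved such a theorem for Gâteaux derivatives on separable Banach spaces, and ZAJÍČEK [11] treated partial Fréchet derivatives. These are necessary conditions. We know of no earlier condition which is also sufficient for Lipschitz functions having partial derivatives everywhere.

Theorem 1 gives such a condition on a product of two separable Banach spaces, both for separately differentiable and for separately smooth Lipschitz functions. It describes the non-differentiability sets themselves, not only the $\sigma$-ideals they generate. Theorem 2 then answers the question about approximations: the addition rule can fail throughout a given set if and only if that set is a countable union of "cross-porous" sets.

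Theorem 1 involves auxiliary closed sets, as does the description by BANAKH and MASLYUCHENKO [1] of the discontinuity sets of functions continuous on lines. Two simpler models suggest themselves. By ZAHORSKI [9], the non-differentiability sets of Lipschitz functions on $\mathbf R$ are the $G_{\delta\sigma}$ null sets. By KERSHNER [5], the discontinuity sets of separately continuous functions on $\mathbf R^2$ are the $F_\sigma$ sets with meagre projections. Section 4 shows that no description of either kind exists here. It also shows that the smallness of projections implied by Theorem 2 is lost for three factors, for which we give no description.

In what follows, $X$ and $Y$ are non-zero separable real Banach spaces, $Z=X\times Y$ carries the maximum norm, and $d_L$ is the distance to a set $L$. Derivatives are Gâteaux derivatives, and $N(f)$ is the set where $f$ is not differentiable. A function $g$ is *smooth* if it is differentiable and $z\mapsto g'(z)w$ is continuous for every $w$. In finite dimensions this means $C^1$. A function on $Z$ is *separately differentiable* (*separately smooth*) if all the functions $f(\cdot,y)$ and $f(x,\cdot)$ are differentiable (smooth). Its partial derivatives are denoted by $f_x$ and $f_y$.

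If $g$ is Lipschitz and differentiable at $z$, then

$$t_n^{-1}\big(g(z+t_nw_n)-g(z)\big)\to g'(z)w\quad\text{whenever } t_n\downarrow0,\ w_n\to w. \tag{1}$$

## 2. Porosity and crosses

We use porosity in the directional sense. A set $L$ is *porous at* $z\in L$ if

$$\limsup_{\lambda\downarrow0}\lambda^{-1}d_L(z+\lambda w)>0\quad\text{for some } w.$$

In finite dimensions, compactness of the sphere makes this equivalent to $\limsup_{w\to z}d_L(w)/\|w-z\|>0$. A set is *porous* if it is porous at each of its points, and *$\sigma$-porous* if it is a countable union of porous sets.

Put $C=(X\times\{0\})\cup(\{0\}\times Y)$, so that $z+C$ is the cross through $z$. Let $H\subset L\subset Z$ be closed sets, $L\ne\emptyset$. We call $(H,L)$

- a *tangent pair* if $d_L(z+\lambda w)=o(\lambda)$ as $\lambda\downarrow0$, for all $z\in H$ and $w\in C$;
- a *cross pair* if $H+C\subset L$.

Every cross pair is a tangent pair. We write

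$$P(H,L)=\{z\in H\mid L\text{ is porous at }z\}.$$

A set $E\subset Z$ is *cross-porous* if $E+C$ is porous at each point of $E$. If $A$ and $B$ are the projections of $E$, this means that for each $(x,y)\in E$ there is $(h,k)\in Z$ with

$$\limsup_{\lambda\downarrow0}\lambda^{-1}\min\big(d_A(x+\lambda h),\,d_B(y+\lambda k)\big)>0. \tag{2}$$

Thus the two projections must have holes at the same scales.

The following smoothing device is known (cf. [2: Chapter 6]). We include its short proof.

**Proposition 1:** *For each 1-Lipschitz $g:Z\to\mathbf R$ and $\varepsilon>0$, there is a smooth 1-Lipschitz $\tilde g$ with $|\tilde g-g|\le\varepsilon$.*

**Proof:** Let $(e_i)_{i\ge1}$ be dense in the unit sphere. Let $\xi_i$ be independent random variables with $C^\infty$ densities $\rho_i$ supported in $[-2^{-i}\varepsilon,2^{-i}\varepsilon]$, and let $\tilde g(z)$ be the expectation of $g(z+\sum\xi_ie_i)$. Only smoothness needs checking.

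For each $i$ we have $\tilde g(z)=\int g_i(z+te_i)\rho_i(t)\,dt$ with a 1-Lipschitz $g_i$. So $\tilde g$ has the continuous derivative $-\int g_i(z+te_i)\rho_i'(t)\,dt$ in the direction $e_i$. Difference quotients are 1-Lipschitz in the direction. Hence all directional derivatives exist and are continuous in $z$, and therefore they are linear in the direction ■

Distance functions are the usual means of turning porosity into non-differentiability (see [2, 6]). We need a version which creates no further singularities.

**Proposition 2:** *For every tangent pair $(H,L)$ there is a 30-Lipschitz function $F$ on $Z$ such that*

a) *$0\le F\le6d_L$, and $F$ is smooth on $Z\setminus H$;*

b) *for each $z\in P(H,L)$ there is $w$ with $F'_+(z;w)>0$;*

c) *$F$ is separately differentiable, its partial derivatives vanish on $H$, and $N(F)=P(H,L)$.*

*For a cross pair, moreover, $F_x(x,y)h$ and $F_y(x,y)k$ are continuous in each of the variables $x,y$ separately.*

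**Proof:** If $H=\emptyset$, take $F=0$. Otherwise put, for $j\ge1$,

$$K_j=\{w\mid 2^{-j}\le d_L(w)\le2^{1-j},\ d_H(w)\le1/j\}.$$

Fix a $C^1$ function $\theta:\mathbf R\to[0,1]$ with $|\theta'|\le5$, $\theta(t)=1$ for $t\le1/8$, and $\theta(t)=0$ for $t\ge3/8$. If $K_j\neq\emptyset$, choose a smooth 1-Lipschitz $g_j$ with $|g_j-d_{K_j}|\le2^{-j-3}$ and set $b_j=2^{-j}\theta(2^jg_j)$. If $K_j=\emptyset$, set $b_j=0$.

Each $b_j$ is smooth and 5-Lipschitz, and equals $2^{-j}$ on $K_j$. If $b_j(w)\ne0$, then $d_{K_j}(w)<2^{-j-1}$, whence

$$2^{-j-1}<d_L(w)<5\cdot2^{-j-1},\qquad d_H(w)<2/j.$$

So at most three terms of $F=\sum b_j$ are non-zero at any point, and the sum is locally finite outside $H$. This gives the Lipschitz constant and a).

Let $z\in H$, $\lambda_n\downarrow0$, $w_n=z+\lambda_nw$ and $d_L(w_n)\ge c\lambda_n$, where $c>0$. Choose $j=j(n)$ with $2^{-j}\le d_L(w_n)<2^{1-j}$. Then $j\to\infty$, and for large $n$

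$$d_H(w_n)\le2^{1-j}\|w\|/c\le1/j.$$

Hence $w_n\in K_j$ and $F(w_n)\ge c\lambda_n/2$. This proves b). Assertion c) follows from a), b) and tangency.

Finally, let $(H,L)$ be a cross pair, and consider a set $X\times\{y\}$ or $\{x\}\times Y$. If it misses $H$, then $F$ is smooth near it. If it meets $H$, it lies in $L$. Then $F$ attains its minimum at all its points, so both partial derivatives vanish on it ■

## 3. The description of the exceptional sets

**Theorem 1:** *Let $N\subset Z$.*

a) *$N=N(f)$ for some separately differentiable Lipschitz function $f$ if and only if $N=\bigcup_{i\ge1}P(H_i,L_i)$ for some tangent pairs $(H_i,L_i)$.*

b) *$N=N(f)$ for some separately smooth Lipschitz function $f$ if and only if $N$ has such a representation with cross pairs.*

*In both cases $f$ can be chosen so that for every $z\in N$ there is $(h,k)$ with*

$$f'_+(z;(h,k))>f_x(z)h+f_y(z)k. \tag{3}$$

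*In case* b) *one can require in addition that $f_x(x,y)h$ and $f_y(x,y)k$ be continuous in each of $x,y$ separately, for all $h,k$.*

**Proof:** *Sufficiency.* Take the functions $F_i$ given by Proposition 2 and put $f=\sum2^{-i}F_i$. By dominated convergence, $f$ has the required separate regularity and is differentiable outside $N$.

Let $z\in P(H_m,L_m)$, and choose $w=(h,k)$ with $(F_m)'_+(z;w)>0$. The remainders

$$r_i(\lambda)=\lambda^{-1}\big(F_i(z+\lambda w)-F_i(z)\big)-(F_i)_x(z)h-(F_i)_y(z)k$$

are uniformly bounded. They are non-negative if $z\in H_i$, and tend to $0$ as $\lambda\downarrow0$ otherwise. Hence

$$\limsup_{\lambda\downarrow0}\sum_i2^{-i}r_i(\lambda)\ge2^{-m}\limsup_{\lambda\downarrow0}r_m(\lambda)>0.$$

This is (3), and so $N(f)=N$.

*Necessity in* a). We may assume that $f$ is 1-Lipschitz. Fix $e=(h,k)$ from a countable dense subset of the unit sphere of $Z$, and rational numbers $\alpha,\beta,\delta,\eta$ with $\delta>0$ and $0<\eta<1$. Let $H$ be the closed set of all $z$ such that, for $|t|\le\delta$,

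$$|f(z+t(h,0))-f(z)-t\alpha|\le\eta|t|,\qquad|f(z+t(0,k))-f(z)-t\beta|\le\eta|t|. \tag{4}$$

Call the open ball with centre $z+\lambda e$ and radius $\eta\lambda$ a *pore of step $\lambda$* if $z\in H$, $0<\lambda\le\delta$ and

$$|f(z+\lambda e)-f(z)-\lambda(\alpha+\beta)|\ge6\eta\lambda. \tag{5}$$

Let $L$ be the complement of the union of all pores.

Suppose that $w$ lies in a pore of step $\lambda$. A translation by less than $\eta\lambda$ changes an increment of $f$ by at most $2\eta\lambda$, so (5) gives

$$|f(w)-f(w-\lambda e)-\lambda(\alpha+\beta)|\ge4\eta\lambda. \tag{6}$$

Subtracting either increment in (4) from that in (5) before translating, we also get

$$|f(w)-f(w-\lambda(h,0))-\lambda\alpha|\ge3\eta\lambda,\qquad|f(w)-f(w-\lambda(0,k))-\lambda\beta|\ge3\eta\lambda. \tag{7}$$

Thus *both* partial slopes are wrong throughout the pore. This is where it matters that there are only two factors.

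For any $z'\in H$, comparison of (7) with (4) at $z'$ yields $3\eta\lambda\le\eta\lambda+2\|w-z'\|$. In particular $H\subset L$, and

$$\eta\lambda\le d_H(w),\qquad d_L(w)\le d_H(w)\le2\lambda. \tag{8}$$

Now let $z'\in H$, $t_n\downarrow0$, $w_n=z'+t_nw'$, and suppose that $d_L(w_n)\ge ct_n$ with $c>0$. Each $w_n$ lies in a pore, of step $\lambda_n$ say. By (8), $c/2\le\lambda_n/t_n\le\|w'\|/\eta$. Passing to a subsequence, we may assume that $\lambda_n/t_n$ has a positive finite limit.

If $w'\in X\times\{0\}$, then (1), applied to the partial function through $z'$, gives

$$\lambda_n^{-1}\big(f(w_n)-f(w_n-\lambda_n(h,0))\big)\to f_x(z')h.$$

By (4) the limit is within $\eta$ of $\alpha$, contrary to (7). The case $w'\in\{0\}\times Y$ is excluded in the same way. So $(H,L)$ is a tangent pair.

If $w'$ is arbitrary and $f$ is differentiable at $z'$, then (1) gives

$$\lambda_n^{-1}\big(f(w_n)-f(w_n-\lambda_ne)\big)\to f'(z')e.$$

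This limit is within $2\eta$ of $\alpha+\beta$, contrary to (6). So $P(H,L)\subset N(f)$.

It remains to show that these countably many sets cover $N(f)$. Let $z\in N(f)$. The quantity

$$\limsup_{\lambda\downarrow0}\big|\lambda^{-1}(f(z+\lambda e)-f(z))-f_x(z)h-f_y(z)k\big|$$

is continuous in $e=(h,k)$ and does not vanish identically on the unit sphere. It therefore exceeds $7\eta$ for some admissible $e$ and $\eta$. Choose $\alpha$ and $\beta$ within $\eta/2$ of $f_x(z)h$ and $f_y(z)k$, respectively, and then $\delta$ so small that $z\in H$. Now (5) holds for arbitrarily small $\lambda$, and $d_L(z+\lambda e)\ge\eta\lambda$ for these $\lambda$. Hence $z\in P(H,L)$.

*Necessity in* b). Add to the parameters a closed ball $D$ of radius $\delta$, centred in a fixed countable dense subset of $Z$. Replace $H$ by the closed set of all $z\in D$ such that the first inequality of (4) holds at every point $z+(u,0)$ with $\|u\|\le4\delta$, and the second at every point $z+(0,v)$ with $\|v\|\le4\delta$. Define the pores and $L$ from this smaller $H$.

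The preceding arguments still apply. In the covering step, $z\in H$ for small $\delta$ and any $D$ containing $z$, because $f$ is separately smooth.

A point $w$ of a pore is within $2\delta$ of $H$, hence within $4\delta$ of every $z'\in H$. If $w\in z'+C$, then one of the inequalities (4) holds at $w$ with $t=-\lambda$, which contradicts (7). Thus $H+C\subset L$ ■

**Corollary 1:** *Each of the two classes of sets in Theorem 1 is closed under countable unions and under intersections with $F_\sigma$ sets.*

**Proof:** For closed $M$ we have $M\cap P(H,L)=P(M\cap H,L)$ ■

We return to approximations. Let $f$ be Lipschitz on $Z$. For every $(x,y)$, let $\varphi_{x,y}$ approximate $f(\cdot,y)$ at $x$, and let $\psi_{x,y}$ approximate $f(x,\cdot)$ at $y$. We assume that

$$u\mapsto\varphi_{u,y}(h)\ \text{ and }\ v\mapsto\psi_{x,v}(k)\ \text{ are upper semicontinuous for all }x,y,h,k. \tag{9}$$

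For example, the Clarke directional derivatives of the partial functions satisfy (9). The *failure set* of $(f,\varphi,\psi)$ consists of the points $z$ at which $(h,k)\mapsto\varphi_z(h)+\psi_z(k)$ is not an approximation for $f$.

**Theorem 2:** *For $E\subset Z$ the following conditions are equivalent:*

a) *$E$ lies in the failure set of some triple $(f,\varphi,\psi)$ satisfying* (9)*, with $f$ Lipschitz;*

b) *$E$ is a countable union of cross-porous sets;*

c) *$E\subset N(f)$ for some separately smooth Lipschitz function $f$.*

*If they hold, the approximations in* a) *can be taken linear, with $\varphi_{x,y}(h)$ and $\psi_{x,y}(k)$ continuous in each of $x,y$ separately. If $E$ is also an $F_\sigma$ set, the inclusions in* a) *and* c) *can be made equalities.*

**Proof:** a) ⇒ b). Assume that $f$ is 1-Lipschitz, and let $z=(x,y)$ be a failure point. There are $(h,k)$ in a fixed countable dense subset of $Z$ and rationals $r,s$ with

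$$\varphi_z(h)<r,\qquad\psi_z(k)<s,\qquad f'_+(z;(h,k))>r+s.$$

By (9), there are open balls $U\ni x$ and $V\ni y$ from fixed countable bases such that $\varphi_{u,y}(h)<r$ for $u\in U$ and $\psi_{x,v}(k)<s$ for $v\in V$. Put

$$A=\{u\mid f(u,v+tk)-f(u,v)\le st\ \text{ whenever } t>0,\ v\in V,\ v+tk\in V\},$$

$$B=\{v\mid f(u+th,v)-f(u,v)\le rt\ \text{ whenever } t>0,\ u\in U,\ u+th\in U\}.$$

By the mean value theorem [8: Theorem 1], $f(x,v+tk)-f(x,v)\le t\psi_{x,c}(k)$ for some $c\in[v,v+tk]$. Hence $x\in A$, and likewise $y\in B$. For small $\lambda>0$,

$$f(x+\lambda h,y)-f(x,y)\le r\lambda,$$

$$f(x+\lambda h,y+\lambda k)-f(x+\lambda h,y)\le s\lambda+2d_A(x+\lambda h).$$

Adding these inequalities, and then exchanging the roles of the variables, we obtain

$$f(x+\lambda h,y+\lambda k)-f(x,y)\le(r+s)\lambda+2\min\big(d_A(x+\lambda h),d_B(y+\lambda k)\big).$$

So (2) holds for these $A$ and $B$. The set of failure points with the same data $h,k,r,s,U,V$ has its projections inside $A$ and $B$, and is therefore cross-porous. There are countably many data, and subsets of cross-porous sets are cross-porous.

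b) ⇒ c). A non-empty cross-porous set $E_i$ lies in $P(\overline{E_i},\overline{E_i+C})$, and this is a cross pair. Apply Theorem 1.

c) ⇒ a). By Theorem 1 we may replace $f$, without changing $N(f)$, by a function which satisfies (3) and has separately continuous partial derivatives. With these derivatives as $\varphi$ and $\psi$, the failure set is exactly $N(f)$. The last assertion now follows from Corollary 1 ■

**Corollary 2:** *For a Lipschitz function and approximations satisfying* (9)*, both projections of the failure set are $\sigma$-porous. In particular, if $X=\mathbf R^n$, then for almost every $x$ the addition rule holds at all points of $\{x\}\times Y$.*

**Proof:** By (2), the projections of a cross-porous set are porous. Porous subsets of $\mathbf R^n$ are null by the density theorem ■

## 4. Counterexamples

We first take $X=Y=\mathbf R$. The next result shows that $F_\sigma$ cannot be replaced by $G_\delta$ in Corollary 1. Consequently, neither class in Theorem 1 consists of all $G_{\delta\sigma}$ members of a $\sigma$-ideal, as it would in a theorem of Zahorski's type.

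Let

$$A=\Big\{\sum_{i\ge3}\frac{a_i}{i!}\ \Big|\ a_i\in\{1,\dots,i-2\}\Big\},\qquad D=\{x\in A\mid a_i=1\text{ for infinitely many }i\}.$$

The set $A$ is compact, and the digits $a_i$ are uniquely determined continuous functions on it. So $D$ is a $G_\delta$ set.

**Theorem 3:** *The set $D\times\{0\}$ is contained in $N(f)$ for some separately smooth Lipschitz function $f$ on $\mathbf R^2$. It is not equal to $N(f)$ for any separately differentiable Lipschitz function $f$ on $\mathbf R^2$.*

The proof uses nested sets, each of which has only small holes as seen from the next one. This device is familiar from proofs of non-$\sigma$-porosity based on Foran's lemma (see [10]).

**Proof:** A *cell of rank $r$* is an interval $[s,s+1/r!]$, where $s=\sum_{i=3}^ra_i/i!$ has digits as in $A$. Suppose that $x\in A$ has $a_r=1$. The open interval of length $1/r!$ immediately to the left of its cell of rank $r$ misses $A$. If $u$ is the midpoint of that interval, then $(u,1/r!)$ is within $2/r!$ of $(x,0)$, and its distance from $(D\times\{0\})+C$ is at least $1/(2\,r!)$. Hence $D\times\{0\}$ is cross-porous, and Theorem 2 gives the first assertion.

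Suppose that the second assertion is false. By Theorem 1, $D\times\{0\}=\bigcup_lP(H_l,L_l)$ with tangent pairs.

*Step 1: Reduction to the line.* Enumerate as $(l_n,c_n,\delta_n)$, $n\ge1$, all triples consisting of an index $l$ and two positive rationals. Writing $(H,L)$ for the pair with index $l_n$, put

$$M_n=\{x\mid(x,0)\in H,\ d_L(x,t)\le c_n|t|\text{ for }|t|\le\delta_n\},$$

$$p_n(x,\rho)=\rho^{-1}\max\{d_L(u,t)\mid|u-x|\le\rho,\ |t|\le\rho\}.$$

The sets $M_n$ are closed. Tangency and the definition of $P(H,L)$ give

$$\text{each }x\in D\text{ lies in some }M_n\text{ with }\limsup_{\rho\downarrow0}p_n(x,\rho)>4c_n, \tag{10}$$

$$\lim_{\rho\downarrow0}p_n(x,\rho)=0\quad\text{for }x\in M_n\setminus D. \tag{11}$$

Since $d_L$ is 1-Lipschitz, we also have, for $M_n\neq\emptyset$ and any $x$,

$$p_n(x,\rho)\le c_n+\rho^{-1}\max_{|u-x|\le\rho}d_{M_n}(u)\quad\text{if }\rho\le\delta_n. \tag{12}$$

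*Step 2: Sets with small holes.* For an integer $K\ge2$ and a cell $V$ of rank $r\ge2K$, let $R_K(V)$ be the set of points of $A\cap V$ with $K\le a_i\le i-1-K$ for all $i>r$. It is disjoint from $D$. If $K'>K$, $r\ge2K'$, $y\in R_{K'}(V)$ and $u\in V$, then

$$d_{R_K(V)}(u)\le\frac{K+1}{K'-K}\,|u-y|. \tag{13}$$

To see this, let $u\notin R_K(V)$. Expand $u$ with digits in $\{0,\dots,i-1\}$, starting with those of $V$, and let $i>r$ be the first place where the digit lies outside $[K,i-1-K]$. Then $u$ is within $K/i!$ of an endpoint of its cell of rank $i-1$. That cell contains a point of $R_K(V)$ within $(K+1)/i!$ of $u$. On the other hand, $y$ is at distance at least $K'/i!$ from all multiples of $1/(i-1)!$. So $|u-y|\ge(K'-K)/i!$, which proves (13).

Choose integers $K_1=2$ and $K_{n+1}\ge K_n+(K_n+1)/c_n$. Let $S_n(V)$ consist of the points of $R_{K_n}(V)$ whose distance from the centre of $V$ is less than $2^{-n-1}|V|$. These sets decrease with $n$. For fixed $n$ they are defined and non-empty whenever the rank of $V$ is large enough.

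Let $y\in S_{n+1}(V)$ and $|u-y|\le\rho\le2^{-n-3}|V|$. Then $u\in V$. A point of $R_{K_n}(V)$ nearest to $u$ is within $2\rho$ of $y$, so it belongs to $S_n(V)$. By (13) it is within $c_n\rho$ of $u$. In view of (12), if $S_n(V)\subset M_n$ and $|V|\le\delta_n$, then

$$p_n(y,\rho)\le2c_n\quad\text{for }y\in S_{n+1}(V),\ \rho\le2^{-n-3}|V|. \tag{14}$$

*Step 3: A point of $D$ violating* (10). We construct cells $V_1\supset V_2\supset\cdots$ of increasing ranks. The rank of $V_j$ is always taken so large that $S_{j+1}(V_j)$ is defined and non-empty and $|V_j|\le\min(\delta_1,\dots,\delta_j)$. Subject to this, $V_1$ is arbitrary.

Given $V_j$, let $m=m_j$ be the least $n\le j$ such that $V_j$ meets $M_n$ and $S_n(V_j)\not\subset M_n$. If there is no such $n$, put $m=j+1$. Choose $y\in S_m(V_j)$ whose digits are eventually equal to $K_m$, with $y\notin M_m$ if $m\le j$. This is possible because such points are dense in $R_{K_m}(V_j)$, the set $S_m(V_j)$ is relatively open there, and $M_m$ is closed.

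For a large $r$, let $V_{j+1}$ be the cell of rank $r$ whose digits are those of $y$ up to place $r-1$, followed by $1$. All its points are within $\varepsilon=K_m|V_{j+1}|$ of $y$. If $m\le j$, we take $r$ so large that

$$V_{j+1}\cap M_m=\emptyset. \tag{15}$$

We claim that, for $r$ large enough and every $n<m$ such that $V_j$ meets $M_n$,

$$p_n(x,\rho)\le4c_n\quad\text{for }x\in V_{j+1},\quad2^{-n-4}|V_{j+1}|\le\rho\le2^{-n-4}|V_j|. \tag{16}$$

For such $n$, minimality of $m$ gives $y\in S_{n+1}(V_j)\subset S_n(V_j)\subset M_n$. Moreover,

$$p_n(x,\rho)\le(1+\varepsilon/\rho)\,p_n(y,\rho+\varepsilon).$$

If $\rho\ge\varepsilon$, then (16) follows from (14). If $\rho<\varepsilon$, the right side is at most

$$(1+2^{n+4}K_m)\sup_{\rho'\le2\varepsilon}p_n(y,\rho').$$

Since $y\notin D$, this tends to $0$ as $r\to\infty$ by (11). The claim follows.

The common point $x$ of the cells $V_j$ belongs to $D$. Take $n$ as in (10). Then every $V_j$ meets $M_n$. By (15), each value $m\le n$ occurs as $m_j$ for at most one $j\ge n$. So $m_j>n$ for all large $j$, and (16) gives $p_n(x,\rho)\le4c_n$ for all small $\rho$. This contradicts (10) ■

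**Remark:** For any separately differentiable Lipschitz $f$ on $\mathbf R^2$, Step 1 applies with $\{x\mid(x,0)\in N(f)\}$ in place of $D$. By (10) and (12), this set is $\sigma$-porous in $\mathbf R$. Thus a horizontal segment, although porous in the plane, never lies in $N(f)$.

Next we show that Corollary 2 has no converse.

**Proposition 3:** *There are compact sets $E\subset E'\subset\mathbf R^2$ with the same projections such that $E=N(f)$ for a separately smooth Lipschitz function $f$, while $E'$ is not a countable union of cross-porous sets.*

**Proof:** Let $P$ consist of the numbers $\sum_{n\ge1}\varepsilon_n2^{-n}$, $\varepsilon_n\in\{0,1\}$, with $\varepsilon_{4^j}=0$ for all even $j\ge2$. Define $Q$ in the same way with odd $j$. Let $\mu$ and $\nu$ be the probability measures on $P$ and $Q$ under which the remaining digits are independent and equidistributed. Put

$$E=(P\times P)\cup(Q\times Q),\qquad E'=E\cup(P\times Q).$$

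For even $j$, each point of $P$ lies in a dyadic interval of length $2^{-4^j}$ whose right neighbour has interior disjoint from $P$. Hence $P\times P$ is cross-porous, and similarly so is $Q\times Q$. Theorem 2 gives the assertion about $E$. It remains to show that every cross-porous set is $\mu\times\nu$-null.

The intervals $\Lambda_j=[2^{-2\cdot4^j},2^{-2\cdot4^{j-1}}]$, $j\ge1$, cover $]0,1/4]$. By the Borel–Cantelli lemma, for $\mu$-almost every $x$ and all large odd $j$, the $j$ digits following place $4^{j-1}$ are not all equal. Then $x$ is at distance at least $2^{-4^{j-1}-j}$ from the ends of its dyadic interval of length $2^{-4^{j-1}}$. Inside that interval, $\mu$ gives equal mass to all dyadic intervals of length $2^{1-4^{j+1}}$.

For $\lambda\in\Lambda_j$, the distance to the ends divided by $\lambda$ tends to infinity with $j$, and the last length divided by $\lambda$ tends to zero. So, for every $h\in\mathbf R$ and $0<c<1$,

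$$\frac{\mu\{u\mid|u-x-\lambda h|\le c\lambda\}}{\mu\{u\mid|u-x|\le(|h|+1)\lambda\}}\to\frac c{|h|+1}$$

as $\lambda\to0$ through the $\Lambda_j$ with $j$ odd.

Let $A_1\subset\mathbf R$ be closed. By the density theorem for $\mu$, at $\mu$-almost every $x\in A_1$ we therefore have $d_{A_1}(x+\lambda h)=o(\lambda)$ along these $\Lambda_j$, for all $h$. The same holds for $\nu$ and any closed $A_2$, with even $j$. Take for $A_1,A_2$ the closures of the projections of a cross-porous set. Then $\mu\times\nu$-almost every point of $A_1\times A_2$ violates (2) for all $(h,k)$, so that set is null ■

Without semicontinuity the projections need not be small at all, even for linear approximations.

**Proposition 4:** *There is a Lipschitz function on $\mathbf R^2$ having both partial derivatives everywhere, such that every horizontal and every vertical line contains a point $z$ where* (3) *holds for some $(h,k)$.*

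**Proof:** Put $r_j=2^{-4^j}$ and $\rho_j=r_j^{1/2}$, so that $\sum_{i>j}\rho_i\le2r_j^2$. For a sequence $\varepsilon$ of zeros and ones, let

$$z(\varepsilon)=\Big(\sum_{n\ge1}\varepsilon_n2^{-n},\ \sum_{j\ge1}\varepsilon_{4^j}\rho_j\Big).$$

These points form a compact set $H$ whose first projection is $[0,1]$.

Let $u$ be the midpoint of the dyadic interval of length $r_j$ with digits $\varepsilon_1,\dots,\varepsilon_{4^j-1},1-\varepsilon_{4^j}$, and let $v=r_j+\sum_{i\le j}\varepsilon_{4^i}\rho_i$. Denote by $Q_j(\varepsilon)$ the open ball with centre $(u,v)$ and radius $r_j/4$. It lies within $2r_j$ of $z(\varepsilon)$. Let $L$ be the complement of the union of all these balls.

Consider $z'=z(\varepsilon')=(x',y')$. If $\varepsilon'_{4^i}=\varepsilon_{4^i}$ for all $i\le j$, then $|x'-u|\ge r_j/2$ and $|y'-v|\ge r_j-2r_j^2\ge r_j/2$. In this case $z'+C$ misses $Q_j(\varepsilon)$. Otherwise, if $i\le j$ is the first index of disagreement, then

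$$|y'-v|\ge\rho_i-2r_i^2-r_j\ge\rho_j/2.$$

In this case $Q_j(\varepsilon)$ is at distance at least $\rho_j/4$ from $z'$.

Consequently $H\subset L$. Moreover, any $w\in(z'+C)\cap Q_j(\varepsilon)$ satisfies

$$d_L(w)\le2r_j\le32\|w-z'\|^2.$$

So $(H,L)$ is a tangent pair, and the balls $Q_j(\varepsilon)$ show that $P(H,L)=H$. Apply Theorem 1 to the horizontal integer translates of this pair and their reflections in the diagonal ■

Finally, the restriction to two factors in Corollary 2 is essential.

**Proposition 5:** *There is a Lipschitz function $f$ on $\mathbf R^3$, of class $C^\infty$ in each variable separately, with the following property. For every $(x,y)\in[0,1]^2$ there is $t$ such that the linear form given by the three partial derivatives is not an approximation for $f$ at $(x,y,t)$.*

**Proof:** We use words $s=(\sigma,\tau)\in\{0,1\}^j\times\{0,1\}^j$ of length $|s|=j\ge1$. Choose inductively compact intervals $I_s$ and $C^\infty$ functions $\theta_s:\mathbf R\to[0,1]$ supported in $I_s$. We require that intervals belonging to different words of the same length be disjoint, and that $\theta_s=1$ on $I_{s'}$ whenever $s'$ properly extends $s$. Then choose integers $1\le n_1<n_2<\cdots$ such that $r_j=2^{-n_j}$ satisfies

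$$r_j\sum_{|s|=j}\|\theta_s\|_{C^j}\le2^{-j}.$$

Fix a $C^\infty$ function $\beta:\mathbf R\to[0,1]$ supported in $]0,1[$, with $\beta(1/2)=1$. For $\sigma\in\{0,1\}^j$, let $b_\sigma(x)$ be the sum of $\beta((x-a)/r_j)$ over the dyadic intervals $[a,a+r_j]\subset[0,1]$ whose digits at places $n_1,\dots,n_j$ are $\sigma_1,\dots,\sigma_{j-1},1-\sigma_j$. Put

$$f(x,y,t)=\sum_{s=(\sigma,\tau)}r_{|s|}\,b_\sigma(x)\,b_\tau(y)\,\theta_s(t).$$

For fixed $(x,y)$, the series converges uniformly with all its derivatives in $t$, and $|f_t|\le1$. For fixed $t$, the words with $\theta_s(t)\ne0$ form a chain under extension. Along a chain the functions $b_\tau$ have disjoint supports. So, for fixed $(y,t)$, at most one term is non-zero. Hence $f$ is $C^\infty$ in $x$, with $|f_x|\le\max|\beta'|$. The same holds in $y$, and therefore $f$ is Lipschitz.

Given $(x,y)\in[0,1]^2$, fix binary expansions of $x$ and $y$. Let $s^j=(\sigma^j,\tau^j)$ record their digits at places $n_1,\dots,n_j$, and take $t\in\bigcap_jI_{s^j}$. Then $\theta_{s^j}(t)=1$ for all $j$, and all other $\theta_s(t)$ vanish. Since $b_{\sigma^j}(x)=b_{\tau^j}(y)=0$, the functions $f(\cdot,y,t)$ and $f(x,\cdot,t)$ are identically zero.

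Let $u_j$ and $v_j$ be the midpoints of the dyadic intervals of length $r_j$ obtained from the first $n_j$ digits of $x$ and $y$ by reversing the last digit. They are within $2r_j$ of $x$ and $y$, respectively, and $f(u_j,v_j,t)\ge r_j$. If $(h,k)$ is a cluster point of $r_j^{-1}(u_j-x,v_j-y)$, the Lipschitz property gives

$$f'_+\big((x,y,t);(h,k,0)\big)\ge1.$$

The linear form given by the partial derivatives vanishes at $(h,k,0)$ ■

## REFERENCES

[1] BANAKH, T., and O. MASLYUCHENKO: Linearly continuous functions and $F_\sigma$-measurability. Eur. J. Math. 6 (2020), 37–52.

[2] BENYAMINI, Y., and J. LINDENSTRAUSS: Geometric nonlinear functional analysis, Vol. 1. Providence: Amer. Math. Soc. 2000.

[3] BESSIS, D. N., and F. H. CLARKE: Partial subdifferentials, derivates and Rademacher's theorem. Trans. Amer. Math. Soc. 351 (1999), 2899–2926.

[4] IOFFE, A. D.: Necessary and sufficient conditions for a local minimum. 1: A reduction theorem and first order conditions. SIAM J. Control Optim. 17 (1979), 245–250.

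[5] KERSHNER, R.: The continuity of functions of many variables. Trans. Amer. Math. Soc. 53 (1943), 83–100.

[6] PREISS, D., and L. ZAJÍČEK: Directional derivatives of Lipschitz functions. Israel J. Math. 125 (2001), 1–27.

[7] STEPANOFF, W.: Sur les conditions de l'existence de la différentielle totale. Mat. Sb. 32 (1925), 511–527.

[8] STUDNIARSKI, M.: Mean value theorem for functions possessing first order convex approximations. Applications in optimization theory. Z. Anal. Anwendungen 4 (1985), 125–132.

[9] ZAHORSKI, Z.: Sur l'ensemble des points de non-dérivabilité d'une fonction continue. Bull. Soc. Math. France 74 (1946), 147–178.

[10] ZAJÍČEK, L.: On $\sigma$-porous sets in abstract spaces. Abstr. Appl. Anal. 2005, 509–534.

[11] ZAJÍČEK, L.: Fréchet differentiability via partial Fréchet differentiability. Comment. Math. Univ. Carolin. 64 (2023), 185–207.
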